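# Termination of Progressive Hedging with Binary First-Stage Variables: An Exact Worst-Case Weight Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive hedging is a standard heuristic for two-stage stochastic programs with binary first-stage decisions, but it can run forever. Lagos proposed running it with positive, non-decreasing, bounded weights, and asked when it provably converges. We find the exact worst-case boundary. An instance has *margin* $\sigma>0$ if its scenario-wise convexification has a binary minimizer from which the cost grows at rate at least $\sigma$ in the $\ell_1$ norm. For almost every first-stage cost vector, a positive margin is equivalent to a zero Lagrangian duality gap.

If the limit of the weights is at most $2\sigma$, the heuristic stops within an explicit number of iterations. If the limit is smaller than $2\sigma$, it stops at the global optimum. For every such weight sequence with limit above $2\sigma$, deciding whether it stops on instances with margin $\sigma$ is PSPACE-hard, and stopping can take $2^{\Omega(N)}$ iterations with $N$ first-stage variables. This holds with two scenarios, linear recourse and polynomial-time subproblems, under any tie-breaking and under small cost perturbations whose size is independent of $N$. With lexicographic tie-breaking, a single family is hard for all weight sequences in a given interval $[a,b]$ with $a>2\sigma$, including adaptive and random ones. If two first-stage variables may be unbounded integers, termination is undecidable.

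**Keywords:** stochastic integer programming, progressive hedging, lagrangian duality, finite termination, computational complexity

## 1 Introduction

Many planning problems require yes-or-no decisions before demand is known. A facility is opened, an arc is added to a network, or a customer is assigned to a driver. When the future is described by a finite set of scenarios, the resulting model is often too large to solve directly, although each scenario alone is manageable.

The Progressive Hedging Algorithm (PHA) of Rockafellar and Wets [22] solves the scenarios separately and pushes their plans together with multipliers and a quadratic penalty. It converges on convex problems. On integer problems it is used as a heuristic, and its behavior depends strongly on the penalty weight.

Lagos [16] lets this weight increase to a finite limit and calls the result the Dynamic Progressive Hedging Heuristic (DPHH). He bounds the error of the DPHH under the assumption that it converges. He then asks for conditions that guarantee convergence, in particular with binary first-stage variables. That question is the subject of this paper.

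### 1.1 Preliminaries

We study the problem

$$\min_{x\in\mathcal X}\ \sum_{k\in[K]}p_kF_k(x),\qquad \mathcal X\subseteq\{0,1\}^N. \tag{1}$$

The probabilities $p_k$ are positive, and $p_{\min}$ is the smallest. The cost $F_k(x)\in\mathbb R\cup\{+\infty\}$ includes the first-stage cost and the optimal value of a mixed-integer linear recourse problem. We assume that (1) has a finite optimal value. Multipliers $\Lambda=(\lambda_k)_{k\in[K]}$ belong to $\mathcal D:=\{\Lambda:\sum_kp_k\lambda_k=0\}$, and $\|\Lambda\|_p^2:=\sum_kp_k\|\lambda_k\|^2$.

**Algorithm 1: DPHH with positive weights $\{\alpha^\nu\}_{\nu\ge0}$.**

1. Choose $x_k^0\in\operatorname{argmin}_{\mathcal X}F_k$ and set $\lambda_k^0=0$ for each $k$. Set $\hat x^0=\sum_kp_kx_k^0$ and $\nu=0$.
2. For each $k$, choose $x_k^{\nu+1}\in\operatorname{argmin}_{x\in\mathcal X}\ F_k(x)+\lambda_k^{\nu\intercal}x+\frac{\alpha^\nu}{2}\|x-\hat x^\nu\|^2$.
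3. If all $x_k^{\nu+1}$ are equal, stop and return this point.
4. Set $\hat x^{\nu+1}=\sum_kp_kx_k^{\nu+1}$ and $\lambda_k^{\nu+1}=\lambda_k^\nu+\alpha^\nu(x_k^{\nu+1}-\hat x^{\nu+1})$. Increase $\nu$ and go to step 2.

We call the weights *admissible* if they are positive, non-decreasing and bounded, as in [16], and we denote their limit by $\alpha^\infty$. Constant weights are admissible. On binary points, the objective in step 2 differs by a constant from

$$F_k(x)+\lambda_k^{\nu\intercal}x+\frac{\alpha^\nu}{2}(\mathbb 1-2\hat x^\nu)^\intercal x. \tag{2}$$

Let $F_k^c$ be the convex envelope of $F_k$, where $F_k=+\infty$ outside $\mathcal X$, and let $\varphi:=\sum_kp_kF_k^c$. These functions are polyhedral, and $F^c_k=F_k$ on $\mathcal X$. The number $\min\varphi$ is the Lagrangian dual bound of (1) [5]. Its distance to the optimal value is the *duality gap*.

**Definition 1.** An instance has *margin* $\sigma>0$ if some $x^*\in\mathcal X$ satisfies

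$$\varphi(x)\ge\varphi(x^*)+\sigma\|x-x^*\|_1,\qquad x\in[0,1]^N.$$

In this case $x^*$ is the unique optimal solution of (1), and there is no duality gap.

### 1.2 Research Motivations and Contributions

The usual view is that larger weights give faster agreement at the price of a worse solution, and that a well-chosen weight sequence removes cycling. In the worst case, neither belief is correct. Our main result is the following dichotomy, which holds for every admissible sequence and every $\sigma>0$.

- If $\alpha^\infty\le2\sigma$, the DPHH stops on every instance with margin $\sigma$, with an explicit iteration bound. It returns the optimum if $\alpha^\infty<2\sigma$ (Theorem 1).
- If $\alpha^\infty>2\sigma$, deciding whether it stops on instances with margin $\sigma$ is PSPACE-hard, and it can stop only after exponentially many iterations (Theorem 2).

The first statement is a condition of the kind requested in [16]. The second shows that its constant is exact. It also shows that, unless $\mathrm{NP}=\mathrm{PSPACE}$, no condition with polynomial-time verifiable certificates characterizes termination above the threshold.

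The difficulty comes from the heuristic itself. In the hard instances the optimum is the zero vector and the subproblems are easy. Any fixed constant weight below $2\sigma$ solves these same instances in $O(N^2)$ iterations.

We then consider other weight strategies, with ties broken lexicographically. One family is hard for all sequences in a given interval above the threshold (Theorem 3). If relatively complete recourse is not required, hardness extends to weights that grow polynomially without bound (Theorem 4). Finally, with general integer variables and any admissible weights, termination is undecidable (Theorem 5).

Section 2 reviews related work. Sections 3 and 4 treat the two sides of the threshold, Section 5 contains the extensions, and Section 6 concludes. Three auxiliary proofs are in Appendix A.1.

## 2 Literature Review

The use of the PHA with integer variables goes back at least to Løkketangen and Woodruff [18]. Watson and Woodruff [25] report cycling, and propose to detect it and to fix variables. Weight adjustment is studied by Mulvey and Vladimirou [20] for convex problems and by Crainic et al. [8] for network design. Recently, Dan Dije et al. [9] raise the weight by a fixed amount whenever stagnation is detected. The support for these strategies on integer problems is computational.

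Most guarantees concern bounds or modified methods. Gade et al. [14] obtain lower bounds from the multipliers. Boland et al. [4] add Frank–Wolfe steps to reach the dual bound, and Atakan and Sen [1] add branching. Dey et al. [10] analyze branching with dual decomposition on random instances. The closest works are Lagos [16], whose guarantee is conditional on convergence, and Christiansen et al. [7], who study convergence to feasible points for a modified PHA. We know of no earlier termination threshold or hardness result for Algorithm 1.

The PHA is a case of the alternating direction method of multipliers, for which small nonconvergent examples on nonconvex sets are known; see Li and Pong [17]. Hardness of predicting an algorithm has been proved for the simplex method by Fearnley and Savani [11], for $k$-means by Roughgarden and Wang [23], and for online gradient descent by Chatziafratis et al. [6]. We follow their general plan of making the algorithm carry out a computation.

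Several of our tools have precedents. Definition 1 is a sharp minimum condition, which Ferris [12] uses for finite termination of the proximal point method. Proposition 2 is an isolation argument in the spirit of Beier and Vöcking [3]; see Friedlander [13] for stability radii over 0/1 polytopes. The multipliers in Section 4 balance three choices as in the herding dynamics of Welling [26]. Directing a computation by three clock phases is an old idea in digital logic [15].

## 3 The DPHH below the Threshold

This section proves the positive half of the dichotomy. We then relate the margin to the duality gap.

### 3.1 Termination

We first express the margin scenario by scenario.

**Lemma 1.** *An instance has margin $\sigma$ at $x^*$ if and only if there is $\Lambda^*\in\mathcal D$ such that*

$$F_k(x)+\lambda_k^{*\intercal}x\ \ge\ F_k(x^*)+\lambda_k^{*\intercal}x^*+\sigma\|x-x^*\|_1,\qquad x\in\mathcal X,\ k\in[K]. \tag{3}$$

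The proof is in Appendix A.1. We call $\Lambda^*$ a *certificate*. The next proposition extends the error bound of [16, Proposition 5] to fractional comparison points.

**Proposition 1.** *If the DPHH stops at iteration $\nu$ and returns $\bar x$, then*

$$\varphi(\bar x)\le\varphi(x)+\frac{\alpha^\nu}{2}\|x-\bar x\|_1,\qquad x\in[0,1]^N.$$

*Proof.* Since $\bar x$ minimizes (2), every $x\in\mathcal X$ satisfies

$$F_k(x)\ge F_k(\bar x)-\Big(\lambda_k^\nu+\frac{\alpha^\nu}{2}(\mathbb 1-2\hat x^\nu)\Big)^\intercal(x-\bar x).$$

The right side is affine in $x$, so it is also a lower bound for $F_k^c$. Average over $k$, and use $\Lambda^\nu\in\mathcal D$ and $\|\mathbb 1-2\hat x^\nu\|_\infty\le1$. □

**Theorem 1.** *Consider an instance with margin $\sigma$ and certificate $\Lambda^*$, and admissible weights with $\alpha^\infty\le2\sigma$. The DPHH stops, however ties are broken. If it does not stop in its first $T$ iterations, then*

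$$\sum_{\nu<T}\alpha^\nu\ \le\ \frac{\|\Lambda^*\|_p^2+N(\alpha^\infty)^2}{\sigma\,p_{\min}}. \tag{4}$$

*If the last weight used is smaller than $2\sigma$, it returns the optimal solution $x^*$.*

*Proof.* Replacing a variable $x_i$ by $1-x_i$ only changes the sign of its multipliers, so we may assume $x^*=0$. Fix an iteration $\nu<T$. Write $\alpha=\alpha^\nu$, $x_k=x_k^{\nu+1}$ and $s=\mathbb 1^\intercal\hat x^{\nu+1}$. Comparing $x_k$ with $0$ in (2) and applying (3) gives

$$(\lambda_k^\nu-\lambda_k^*)^\intercal x_k\le\alpha\,\hat x^{\nu\intercal}x_k-\Big(\sigma+\frac\alpha2\Big)\mathbb 1^\intercal x_k.$$

Since the $x_k$ are binary, their variance is

$$v:=\sum_kp_k\|x_k-\hat x^{\nu+1}\|^2=s-\|\hat x^{\nu+1}\|^2=\sum_i\hat x_i^{\nu+1}(1-\hat x_i^{\nu+1}).$$

The scenarios disagree in some coordinate, so $v\ge p_{\min}(1-p_{\min})\ge p_{\min}/2$.

Let $V^\nu:=\|\Lambda^\nu-\Lambda^*\|_p^2$. Using $\Lambda^\nu-\Lambda^*\in\mathcal D$, we have

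$$\begin{aligned}
V^{\nu+1}-V^\nu&=2\alpha\sum_kp_k(\lambda_k^\nu-\lambda_k^*)^\intercal x_k+\alpha^2v\\
&\le\alpha^2\big(2\hat x^{\nu\intercal}\hat x^{\nu+1}-\|\hat x^{\nu+1}\|^2\big)-2\sigma\alpha s\\
&\le\alpha^2\|\hat x^\nu\|^2-2\sigma\alpha\big(\|\hat x^{\nu+1}\|^2+v\big)\\
&\le\alpha^2\big(\|\hat x^\nu\|^2-\|\hat x^{\nu+1}\|^2\big)-\sigma p_{\min}\alpha.
\end{aligned}$$

The last line uses $\alpha\le2\sigma$. The weights are non-decreasing and $\|\hat x^\nu\|^2\le N$, so summation by parts gives

$$\sum_{\nu<T}(\alpha^\nu)^2\big(\|\hat x^\nu\|^2-\|\hat x^{\nu+1}\|^2\big)\le N(\alpha^\infty)^2.$$

Together with $V^T\ge0$ and $V^0=\|\Lambda^*\|_p^2$, this proves (4). The left side of (4) is at least $T\alpha^0$, so the DPHH stops.

Finally, suppose it returns $\bar x$ at iteration $\nu$. Definition 1 and Proposition 1 give $\sigma\|\bar x-x^*\|_1\le\frac{\alpha^\nu}{2}\|\bar x-x^*\|_1$. Thus $\bar x=x^*$ if $\alpha^\nu<2\sigma$. □

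### 3.2 Connection with the Duality Gap

A polyhedral function with bounded domain grows at least linearly away from a unique minimizer. Hence, if $\varphi$ has a unique minimizer, a positive margin is equivalent to a zero duality gap. Theorem 1 and Proposition 1 then determine what happens for small weights.

**Corollary 1.** *Suppose that $\varphi$ has a unique minimizer. If there is no duality gap, the DPHH stops at the optimum for all admissible weights with a sufficiently small limit. If the gap is $g>0$, it never stops with weights below $2g/N$.*

Uniqueness holds generically, and the margin is rarely tiny. The following estimate is proved in Appendix A.1.

**Proposition 2.** *Add $c^\intercal x$ to every $F_k$, with $c$ uniform on $[-\eta,\eta]^N$. Almost surely, the convexified problem has a unique minimizer. For $0<\sigma\le\eta/N$, the probability that the instance has no duality gap and yet fails to have margin $\sigma$ is at most $3N\sigma/\eta$.*

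## 4 The DPHH above the Threshold

We now make the DPHH run a program. Two scenarios always agree on a *register*, which stores the state of the computation. They disagree on six *clock* variables. The clock multipliers force both scenarios to visit three sets again and again, and the quadratic term makes each visit a projection.

The order of these visits depends on the weights, which we do not control. We therefore design the three sets as a ratchet: every projection either keeps the computation where it is or advances it by one step.

Throughout this section the weights lie in $[a,b]$, with $0<a\le b$ rational, and $\beta^\nu:=\alpha^\nu/2$. The unit vectors of $\mathbb R^3$ are $e_0,e_1,e_2$, with indices taken modulo 3.

### 4.1 Programs

A *program* consists of a finite directed graph, a memory space $W$ of integer vectors, and a set $C_v\subseteq W$ for each node $v$. A *configuration* is a pair $(v,w)$ with $w\in C_v$. Its *successor* is the configuration $(v',w')$ that minimizes $\|w'-w\|^2$ among those for which $(v,v')$ is an arc.

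The *run* starts at a given configuration. We require that, along the run, the successor is unique and satisfies $\|w'-w\|^2\le4$. One node is accepting. It has $C_v=W$, and its only outgoing arc is a loop. The program *accepts* if the run reaches this node. The degree of a node is its in-degree plus its out-degree.

**Lemma 2.** *There is a constant $\Delta\ge3$ with the following property. From a quantified Boolean formula of length $n$ one can build, in polynomial time, a program with $\Theta(n)$ nodes and binary memory cells, and with degrees at most $\Delta$. Each $C_v$ is a face of the cube. The program accepts if and only if the formula is true, and it does not accept within $2^n$ steps.*

*Proof.* Truth of quantified Boolean formulas is PSPACE-complete and is decidable in linear space [24]. Fix a deterministic one-tape machine that first counts to $2^n$ and then decides the formula. By block encoding, we may assume that it uses $\Theta(n)$ binary cells. We may also assume that it halts only with its head on the first cell.

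Let $w$ be the tape. For each non-halting state, position $i$ and bit $t$, create a reading node with $C_v=\{w:w_i=t\}$. Its only arc leads to a writing node, which requires $w_i$ to be the bit written by the machine. The writing node has arcs to the two reading nodes of the next state and position, when that position exists. If the machine halts at the first cell, the arc leads instead to the accepting node or to a rejecting node with a loop.

Exactly one of the two reading nodes is consistent with the tape, and writing changes at most one bit. So the run follows the machine. The degrees depend only on the fixed machine. □

Set $R:=\lceil\max\{6\Delta,\,20b/a\}\rceil$. We modify the program in two ways, which keep the degrees at most $\Delta$.

First, add $6R$ binary memory cells, called *flags*. They start at zero and are not restricted by the existing nodes. Replace the accepting loop by a path of $6R$ new nodes that ends in a loop, where the $i$-th node requires flag $i$ to be one. The flags stay zero until acceptance. After acceptance they all become one and remain so.

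Second, make three copies $(v,j)$, $j\in\mathbb Z_3$, of each node, and replace each arc $(v,v')$ by the arcs from $(v,j)$ to $(v',j+1)$. We call $j$ the *phase*. The run starts in phase 0.

Next we encode each node $v$ of the new graph by a binary vector $g(v)$. Each arc receives three coordinates, which equal one exactly at its two endpoints. Private coordinates bring the number of ones of each $g(v)$ to $3\Delta$. If $v$ has phase $j$ and $v'$ has phase $j+1$, then $\|g(v)-g(v')\|^2$ is $6\Delta-6$ when $(v,v')$ is an arc and $6\Delta$ otherwise.

Let $\Omega_j$ be the set of vectors $(g(v),w)$ over all configurations of phase $j$, and let $\omega_0,\omega_1,\dots$ encode the run. Since a successor changes the memory by a squared distance of at most 4,

$$\omega_{i+1}\text{ is the unique point of }\Omega_{i+1}\text{ nearest to }\omega_i,\qquad\|\omega_{i+1}-\omega_i\|^2<R. \tag{5}$$

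### 4.2 The Ratchet

For $j\in\mathbb Z_3$ and $h\in\{0,1\}$, let the *marker* $\mu(j,h)$ consist of $R$ copies of $(e_j,he_j)$. Then

$$\|\mu(j,h)-\mu(j',h')\|^2=\begin{cases}R\,|h-h'|,&j=j',\\ R\,(2+h+h'),&j\ne j'.\end{cases} \tag{6}$$

The register holds an encoded configuration and a marker. For each *color* $l\in\mathbb Z_3$, define

$$A_l:=\{(\omega,\mu(j,h)):\ j\in\mathbb Z_3,\ h\in\{0,1\},\ j-h=l,\ \omega\in\Omega_j\}.$$

Write $r_{i,h}:=(\omega_i,\mu(i,h))\in A_{i-h}$.

**Lemma 3.** *The points of $A_i$, $A_{i-1}$ and $A_{i+1}$ nearest to $r_{i,h}$ are unique. They are $r_{i,0}$, $r_{i,1}$ and $r_{i+1,0}$, respectively. One of them is $r_{i,h}$ itself, and the other two are at squared distance in $[R,4R]$.*

*Proof.* We use (6) in each case.

The markers in $A_i$ are $\mu(i,0)$ and $\mu(i+1,1)$. With the first, the nearest point is $r_{i,0}$, at squared distance $Rh$. With the second, the squared distance is at least $3R$.

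The markers in $A_{i-1}$ are $\mu(i,1)$ and $\mu(i-1,0)$. With the first, the nearest point is $r_{i,1}$, at squared distance $R(1-h)$. With the second, the squared distance is at least $2R$.

The markers in $A_{i+1}$ are $\mu(i+1,0)$ and $\mu(i+2,1)$. With the first, (5) shows that the nearest point is $r_{i+1,0}$, at squared distance in $[R(2+h),R(3+h))$. With the second, the squared distance is at least $R(3+h)$. □

### 4.3 The Core Instance

The core instance has two scenarios of probability $1/2$. Its variables are the register $r$ and the clock $q=(q^{(1)},q^{(2)})\in\{0,1\}^3\times\{0,1\}^3$. All binary vectors are feasible. Define the clock patterns

$$Q_1(l):=(e_l,e_{l+1}),\qquad Q_2(l):=(e_{l+1},e_l).$$

Let $H$ be the set of all vectors $r$ whose flags are all one, and let

$$S_k:=(H\times\{0\})\ \cup\bigcup_{l\in\mathbb Z_3}A_l\times\{Q_k(l)\}.$$

Each $S_k$ is a union of $O(n)$ faces of the cube.

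Take a rational $0<\delta\le a/(4000R)$ and a vector $\gamma\in\mathbb Q^3$ with

$$\gamma_0+\gamma_1+\gamma_2=0,\qquad\gamma_0\le-a/10,\qquad\gamma_1,\gamma_2\ge0. \tag{7}$$

Set $P:=2\max\{\|\gamma\|_\infty,3Rb\}$. The scenario costs are

$$G_k(r,q):=10P\operatorname{dist}_1\big((r,q),S_k\big)+2\delta\|r-r_{0,0}\|_1+\gamma^\intercal q^{(k)}+c_k^\intercal(r,q). \tag{8}$$

Here $c_k$ is an arbitrary perturbation with $\|c_k\|_\infty\le\delta$.

We say that the state at iteration $\nu$ is *synchronized*, with index $i$ and color $l=i-h$, if

$$x_k^\nu=(r_{i,h},Q_k(l))\quad(k=1,2),\qquad\lambda_1^\nu=-\lambda_2^\nu=(0,t,-t),\qquad\mathbb 1^\intercal t=0.$$

In such a state, the terms $\gamma^\intercal q^{(k)}+\lambda_k^{\nu\intercal}(r,q)$ take the same value at $q=Q_k(j)$ in both scenarios. This value is the *price* of color $j$,

$$\pi_j^\nu:=\gamma_j+t_j-t_{j+1}.$$

The three prices sum to zero.

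The initial state is synchronized, with index 0, color 0 and $\pi^0=\gamma$. Indeed, the two terms of (8) that are linear in $r$ have a sum minimized only at $r_{0,0}$. By (7), $Q_k(0)$ is strictly the cheapest clock in $S_k$. Leaving $S_k$ costs at least $10P$, which exceeds any possible saving.

In a synchronized state, each scenario has four *candidates*.

- **Color $j$**, for $j\in\mathbb Z_3$. The register moves to the nearest point of $A_j$, and the clock is $Q_k(j)$. The *nominal value* is $\pi_j^\nu+\beta^\nu D_j$. Here $D_l=0$, and for $j\ne l$ the integer $D_j$ is one plus the squared length of the move. By Lemma 3, $R\le D_j\le5R$ for $j\ne l$.
- **Exit.** All flags are set to one, the rest of the register is kept, and the clock is $0$. The nominal value is $\beta^\nu D_*$, where $D_*\le6R$ is the number of flags that were zero.

**Lemma 4.** *Suppose the state is synchronized and $\|\pi^\nu\|_\infty\le P$. Then every optimal solution of either subproblem is a candidate. After subtracting a constant from each subproblem, the objective value of every candidate is within $a/200$ of its nominal value.*

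*Proof.* Let $d=\|r-r_{i,h}\|^2$. In each clock block, $\hat x^\nu$ equals $1/2$ at positions $l,l+1$ and $0$ at position $l+2$. Up to a constant, the objective of scenario $k$ is therefore

$$10P\operatorname{dist}_1\big((r,q),S_k\big)+\beta^\nu\big(d+q^{(1)}_{l+2}+q^{(2)}_{l+2}\big)+\gamma^\intercal q^{(k)}+\lambda_k^{\nu\intercal}(r,q)+E.$$

The remainder satisfies $|E|\le3\delta d+\delta\|q\|_1$, because $\|y\|_1\le\|y\|^2$ for integer vectors $y$. At a candidate, the terms other than $E$ add up to the nominal value, and $|E|\le20R\delta\le a/200$.

Consider a candidate with squared distance $d\le6R$. Any other point of $S_k$ with the same clock has squared distance at least $d+1$. It is strictly worse, since $(\beta^\nu-3\delta)(d+1)>(\beta^\nu+3\delta)d$.

Finally, $3t_j=(\pi^\nu-\gamma)_j-(\pi^\nu-\gamma)_{j-1}$, so $\|t\|_\infty\le P$. A point outside $S_k$ has value at least $10P-6P-\frac32P-6\delta>2P$. The candidate of color $l$ has value less than $2P$. □

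We say that the scenarios are *in step* at an iteration if they select the same color or both select the exit. If both exit, the DPHH stops. If both select color $j$, it continues, because $Q_1(j)\ne Q_2(j)$. In that case $t$ increases by $\beta^\nu(e_j-e_{j+1})$, the new state is synchronized by Lemma 3, and

$$\pi^{\nu+1}=\pi^\nu+\beta^\nu(3e_j-\mathbb 1). \tag{9}$$

Some price is always non-positive. By Lemma 4, the selected color thus has price at most $5R\beta^\nu+a/100$. After the update its price is at most $3Rb$, and the other two prices have decreased. Since the prices sum to zero, as long as the scenarios have been in step we have

$$\|\pi^\nu\|_\infty\le2\max\{\|\pi^\tau\|_\infty,3Rb\},\qquad0\le\tau\le\nu. \tag{10}$$

The case $\tau=0$ shows, by induction, that Lemma 4 remains applicable.

**Proposition 3.** *Suppose the scenarios are in step at every iteration. Then the DPHH stops on the core instance if and only if the program accepts. It does not stop before its index has reached the accepting step.*

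*Proof.* By Lemma 3, the index increases by one when color $i+1$ is selected, and is otherwise unchanged. While all flags are zero, the exit has nominal value $6R\beta^\nu$. A color with non-positive price has nominal value at most $5R\beta^\nu$. By Lemma 4, the exit is not selected before acceptance.

Now suppose that the program accepts and that the DPHH never stops. By (9), a color loses at least $a/2$ of its price whenever it is not selected. The prices are bounded, so every color is selected infinitely often. Hence the index tends to infinity, and eventually $D_*=0$ forever.

From that time on, comparison with the exit shows that the selected color $j$ satisfies

$$\pi_j^\nu+\beta^\nu D_j\le a/100. \tag{11}$$

Its price after the update is therefore at most $2b$. Once each color has been selected again, all prices stay at most $2b$, and so at least $-4b$. A change of color has $\beta^\nu D_j\ge aR/2\ge10b$, which violates (11). The color is thus eventually constant, a contradiction. □

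### 4.4 Keeping the Scenarios in Step

We verify the hypothesis of Proposition 3 in two settings. In the first, *lexicographic tie-breaking* means selecting the lexicographically smallest minimizer. The register variables are listed first.

**Proposition 4.** *If $c_1=c_2=0$ and ties are broken lexicographically, the scenarios are always in step, for any weights in $[a,b]$.*

*Proof.* Each candidate has exactly the same objective value and the same register in both scenarios. Different colors have different registers. If the exit has the same register as a color, its zero clock puts it first in both scenarios. So both scenarios order the candidates in the same way. □

For admissible weights, we can choose $\gamma$ so that the run stays a fixed distance away from every tie.

**Proposition 5.** *For any admissible weights in $[a,b]$ there is a vector $\gamma$ satisfying (7), which depends only on the weights, $a$, $b$ and $R$, such that the scenarios are always in step. This holds for any tie-breaking and all perturbations with $\|c_k\|_\infty\le\delta$.*

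*Proof.* Let $\beta^\infty=\alpha^\infty/2$, $o=\frac17(-3,1,2)$ and $\varepsilon=a/(2800Rb)$. Choose $\tau$ with $\beta^\infty-\beta^\tau\le\varepsilon\beta^\infty$. Let $\gamma$ be a rational vector with zero sum that is within $a/200$, in the maximum norm, of

$$\beta^\infty o-\Big(\sum_{\nu<\tau}\beta^\nu\Big)(2,-1,-1).$$

Then (7) holds. By (9) and induction, at each iteration $\nu<\tau$ color 0 has nominal value at most $-a/10$, while the other candidates have non-negative nominal values. Both scenarios therefore keep color 0, and

$$\|\pi^\tau-\beta^\infty o\|_\infty\le a/200.$$

Let $\nu\ge\tau$, and suppose that both scenarios selected color $j_s$ at each iteration $s<\nu$. Define integer vectors by $J^\tau=0$ and $J^{s+1}=J^s+3e_{j_s}-\mathbb 1$. Let $\bar J=\max_{\tau\le s\le\nu}\|J^s\|_\infty$. The numbers $\beta^\infty-\beta^s$ are non-negative and non-increasing, so (9) and summation by parts give

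$$\|\pi^s-\pi^\tau-\beta^\infty J^s\|_\infty\le\varepsilon\beta^\infty\bar J,\qquad\tau\le s\le\nu. \tag{12}$$

Since $\|\pi^\tau\|_\infty\le b$, inequality (10) gives $\|\pi^s-\pi^\tau\|_\infty\le7Rb$. Applying (12) where $\bar J$ is attained yields $\beta^\infty\bar J\le14Rb$. The right side of (12) is thus at most $a/200$.

Give color $j$ the reference value $\beta^\infty(o_j+J_j^\nu+D_j)$, and give the exit the reference value $\beta^\infty D_*$. In each scenario, a candidate's objective value differs from its reference value by at most four errors, each bounded by $a/200$. They come from the choice of $\gamma$, from (12), from replacing $\beta^\nu$ by $\beta^\infty$, and from Lemma 4. The total is at most $a/50$.

The numbers $-\frac37,\frac17,\frac27,0$ are distinct modulo one. Hence any two reference values differ by at least $\beta^\infty/7\ge a/14>2\cdot a/50$. Both scenarios select the candidate with the smallest reference value. □

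### 4.5 Adding the Margin

It remains to give the instance a margin close to half the weight. We add an optimal solution that the quadratic term only just prevents the DPHH from reaching.

Suppose that $\alpha^\nu\ge\rho>2\sigma$ for all $\nu\ge\tau'$. Choose a rational $\theta\in(\sigma,\rho/2)$, and take $\delta$ small enough that

$$\kappa:=\min\{\theta-\delta-\sigma,\ \rho/2-\theta-\delta\}>0.$$

Let $N_0=\Theta(n)$ be the number of core variables, and let $C:=P+3\delta N_0$. Choose integers $m,B=O(n)$ with

$$\kappa m>C+(\sigma+\delta)(N_0+2)+\|\gamma\|_1,\qquad B>C+(\theta+\delta)m+(\tau'+2)b. \tag{13}$$

The *full instance* has additional variables $u\in\{0,1\}^2$ and $z\in\{0,1\}^m$. The set $\mathcal X$ requires that all $z_i$ be equal and that every other variable be at most $z_1$. It consists of the origin and the face $z=\mathbb 1$. Define $F_k(0)=0$ and

$$F_k(r,q,u,\mathbb 1):=G_k(r,q)-Bu_k+(B+b)u_{3-k}+\theta m.$$

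We also allow each scenario's coefficients of $u$ and $z$ to be perturbed by at most $\delta$.

**Proposition 6.** *The full instance has margin $\sigma$ at $x^*=0$, with a certificate of norm $O(n)$. In the setting of Proposition 4 or 5, and for large $n$, the DPHH stops on the full instance exactly when it stops on the core instance.*

*Proof.* Let $\lambda_k^*$ equal $B$ on $u_k$, $-B$ on $u_{3-k}$, and zero elsewhere. Then $\Lambda^*\in\mathcal D$. On the face $z=\mathbb 1$, (13) gives

$$F_k(x)+\lambda_k^{*\intercal}x\ge(\theta-\delta)m-\delta(N_0+2)-\|\gamma\|_1\ge\sigma(m+N_0+2).$$

This proves (3).

On this face, each subproblem separates into the core subproblem and one scalar problem for each of $u_1,u_2$. We show by induction that the origin, whose value in (2) is zero, is not selected up to and including the iteration at which the core exits.

Keep the current core variables and take $u=0$, $z=\mathbb 1$. Each core variable equal to one has average at least $1/2$. So this point has value at most $C+(\theta+\delta-\beta^\nu)m$, which is negative for $\nu\ge\tau'$. At initialization and for $\nu<\tau'$, set $u_k=1$ as well. The multiplier of $u_k$ is then at most $\tau'b$. The value is at most $C+(\theta+\delta)m-B+(\tau'+2)b$, which is again negative. Thus the core variables follow the run on the core instance.

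Now consider $u_1$, and let $\lambda$ be its multiplier in scenario 1. Up to perturbations of at most $\delta$, its coefficients in the two scenarios are

$$-B+\lambda+\beta^\nu(1-2\hat u_1)\qquad\text{and}\qquad B+b-\lambda+\beta^\nu(1-2\hat u_1).$$

Its initial values are $(1,0)$. While these values are selected, $\hat u_1=1/2$ and $\lambda$ increases by $\beta^\nu\in[a/2,b/2]$. Scenario 1 can select 1 only if $\lambda\le B+\delta$. Hence $\lambda\le B+\delta+b/2$ throughout, and scenario 2 always selects 0.

Within $O(n)$ iterations, scenario 1 also selects 0. After that, $\lambda$ is constant and $\hat u_1=0$, so both coefficients stay positive. The same argument applies to $u_2$. The core cannot exit within $2^n$ iterations, so for large $n$ the scenarios already agree on $u$ when it does. □

### 4.6 Hardness

We can now state the negative half of the dichotomy. Implied constants may depend on the weights and on $\sigma$, but not on the formula.

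**Theorem 2.** *Fix admissible weights and $0<\sigma<\alpha^\infty/2$. There are $\delta>0$ and a polynomial-time map from quantified Boolean formulas of length $n$ to instances of (1) such that:*

1. *There are two equally likely scenarios and $N=\Theta(n)$ variables. Each $F_k$ is finite on $\mathcal X$ and is the value of a linear program. The subproblems are solvable in polynomial time.*
2. *The instance has margin $\sigma$, with a certificate satisfying $\|\Lambda^*\|_p=O(N)$.*
3. *The DPHH stops if and only if the formula is true, and it does not stop within $2^n$ iterations.*

*Properties 2 and 3 hold for any tie-breaking, and they remain true after adding $c_k^\intercal x$ to each $F_k$ with $\|c_k\|_\infty\le\delta$. In particular, deciding termination on instances with margin $\sigma$ is PSPACE-hard.*

*Proof.* Choose rationals $0<a\le\alpha^0$ and $b\ge\alpha^\infty$. Choose $\rho\in(2\sigma,\alpha^\infty)$ and $\tau'$ with $\alpha^{\tau'}\ge\rho$. Take $\gamma$ from Proposition 5 and build the full instance, padding short formulas if necessary. The construction uses only finitely many rational constants that depend on the weights and on $\sigma$, so it runs in polynomial time. Properties 2 and 3 follow from Lemma 2 and Propositions 3, 5 and 6.

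On the cube, the $\ell_1$ distance to a face is affine. After multiplying constant terms by $z_1$, we can therefore write $F_k(x)=\min_jf_j^\intercal x$ on $\mathcal X$, with $O(n)$ vectors $f_j$. A subproblem is solved by minimizing one linear function over $\mathcal X$ for each $j$, which is immediate. Moreover, $F_k$ has the disjunctive formulation [2]

$$F_k(x)=\min\Big\{\sum_jf_j^\intercal y^j:\ \sum_jy^j=x,\ \ 0\le y^j\le t_j\mathbb 1,\ \ \sum_jt_j=1\Big\},$$

because for binary $x$ the constraints force $y^j=t_jx$. This proves property 1. □

By Theorem 1 and property 2, any fixed constant weight below $2\sigma$ solves these instances in $O(N^2)$ iterations. The next theorem shows that no rule for choosing bounded weights above the threshold avoids the difficulty.

**Theorem 3.** *Fix rationals $0<a\le b$ and $0<\sigma<a/2$, and break ties lexicographically. There is a polynomial-time map with properties 1–3 of Theorem 2, for which property 3 holds simultaneously for all weight sequences with values in $[a,b]$.*

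*Proof.* Take $c_k=0$, $\gamma=a(-2,1,1)$, $\rho=a$ and $\tau'=0$. Repeat the previous proof with Proposition 4 in place of Proposition 5. □

The sequences in Theorem 3 may be non-monotone, random, or chosen with full knowledge of the instance and the iterates. For constant weights, the complexity is determined exactly.

**Corollary 2.** *Fix a constant rational weight and lexicographic tie-breaking. For instances with rational data, linear first-stage constraints and all $F_k$ finite on $\mathcal X$, deciding whether Algorithm 1 stops is PSPACE-complete.*

Hardness is Theorem 2. Membership in PSPACE is proved in Appendix A.1.

## 5 Unbounded Weights and General Integer Variables

The core instance also covers two settings outside Section 4. No margin is claimed in this section.

**Theorem 4.** *Fix a rational $a>0$ and break ties lexicographically. There is a polynomial-time map from quantified Boolean formulas to feasible two-scenario instances of (1), in which $F_k$ may be $+\infty$, with the following property. For every non-decreasing sequence with $\alpha^0\ge a$ and $\alpha^\nu/\sum_{s\le\nu}\alpha^s\to0$, the DPHH stops if and only if the formula is true.*

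*Proof.* Build the core instance with $b=a$, $c_k=0$ and $\gamma=a(-2,1,1)$, and set $G_k=+\infty$ outside $S_k$. It is feasible, since $H\times\{0\}$ lies in both sets. Lemma 4 and Proposition 4 now need no upper bound on weights or prices, and the exit is not selected before acceptance.

Suppose that the program accepts and the DPHH never stops. The argument for (10) gives

$$\|\pi^{\nu+1}\|_\infty\le2\max\{\|\gamma\|_\infty,3R\alpha^\nu\}.$$

A color selected only finitely often would eventually have price $\text{const}-\frac12\sum_{s\le\nu}\alpha^s$, which contradicts the growth assumption. So every color is selected infinitely often, and (11) eventually holds.

Since the weights are non-decreasing, all prices eventually lie in $[-4\alpha^\nu,2\alpha^\nu]$. A change of color has $\beta^\nu D_j\ge10\alpha^\nu$, which violates (11). This is the same contradiction as in Proposition 3. □

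The model in [16] also allows general integer first-stage variables. Algorithm 1 applies to them without change.

**Theorem 5.** *Fix admissible weights. It is undecidable whether the DPHH stops on a given two-scenario stochastic mixed-integer linear program with rational data. This holds with relatively complete recourse and a fixed number of first-stage variables, of which two are non-negative integers and the rest are binary.*

*Proof.* Fix a two-counter machine whose halting problem, with the initial counters as input, is undecidable [19]. We simulate it by a program with $W=\mathbb Z_+^2$. A node records an instruction and the residues of both counters modulo 5, and $C_v$ consists of the points with those residues.

An increment has one arc, which raises the relevant residue by one. A test-and-decrement has two arcs. The first lowers the residue by one and leads to the instruction for a positive counter. The second raises the residue by two and leads to an auxiliary node. The only arc from that node restores the residue and leads to the instruction for a zero counter.

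If the counter is positive, the two moves have squared lengths 1 and 4, so it is decremented. If it is zero, they have squared lengths 16 and 4, so it moves to 2 and then back to 0. The halting instruction leads to the accepting node. The requirements of Section 4.1 hold, and the graph does not depend on the input.

Build the core instance with $\gamma$ from Proposition 5, and replace $\operatorname{dist}_1(\cdot,S_k)$ by the function equal to 0 on $S_k$ and 1 elsewhere. This function depends only on finitely many binary variables and residues, so it is the value of an integer linear program. Lemmas 3 and 4 and Propositions 3 and 5 use only that the register is an integer vector. The term $2\delta\|r-r_{0,0}\|_1$ still determines the initial register and obeys the same error bound. Hence the DPHH stops if and only if the machine halts. □

## 6 Conclusions and Future Work

For admissible weights, the DPHH stops on all instances with margin $\sigma$ if and only if $\alpha^\infty\le2\sigma$. Strictly below this threshold it is an exact method. Above it, the heuristic can simulate any polynomial-space computation, even on a problem whose solution is evident. A general termination guarantee for large bounded weights must therefore restrict the instances or change the algorithm, for example by fixing variables or by branching.

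Several questions remain open. Our hard instances are artificial, and server location or routing models may have structure that ensures termination despite a duality gap. We use one scalar weight per iteration, so the variable-specific weights of [25] are not covered, and neither are geometrically growing weights. Finally, Theorem 2 allows perturbed costs and Theorem 3 allows random weights, but neither allows both. It would be useful to know whether the two kinds of randomness together can force termination.

## A Appendix

### A.1 Mathematical Proofs

*Proof of Lemma 1.* On the cube, $\|x-x^*\|_1$ equals the affine function $\ell(x)=(\mathbb 1-2x^*)^\intercal(x-x^*)$. So (3) is an affine lower bound on $F_k$, and it passes to $F_k^c$. Averaging over $k$ gives the margin.

Conversely, the margin says that $x^*$ minimizes $\sum_kp_k(F_k^c-\sigma\ell)$. The summands are polyhedral and finite at $x^*$, so the subdifferential of the sum is the sum of the subdifferentials [21, Theorem 23.8]. Hence there are $g_k\in\partial(F_k^c-\sigma\ell)(x^*)$ with $\sum_kp_kg_k=0$. Take $\lambda_k^*=-g_k$. □

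*Proof of Proposition 2.* The concave function $c\mapsto\min_x\{\varphi(x)+c^\intercal x\}$ is finite. It is therefore differentiable almost everywhere, and at such points the minimizer is unique.

For $x\in\mathcal X$, let $U_x$ be the set of $c$ for which $x$ is the unique minimizer, and let $d^x=\mathbb 1-2x$. The sets $U_x$ are disjoint. Each is preserved by moving coordinate $i$ in the direction $d_i^x$. If $c-\sigma d^x\in U_x$, then the instance with cost $c$ has margin $\sigma$. Up to a null set, the event to be bounded thus requires $c\in U_x$ and $c-\sigma d^x\notin U_x$ for some $x$.

Let $E_{x,i}$ be the set of points of $U_x$ that leave $U_x$ when $\sigma d_i^x$ is subtracted from coordinate $i$. Move from $c$ to $c-\sigma d^x$ one coordinate at a time. The last point before leaving $U_x$ lies in some $E_{x,i}$ and in the box $Z=[-\eta-\sigma,\eta+\sigma]^N$. For fixed $x$ and $i$, this point is a fixed translate of $c$. So the event has volume at most $\sum_{i,x}\operatorname{vol}(E_{x,i}\cap Z)$.

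If a line parallel to axis $i$ meets $U_x$, it does so in a ray or in the whole line. By disjointness it meets at most two of these sets, and it meets each corresponding $E_{x,i}$ in length at most $\sigma$. The probability is therefore at most

$$\frac{N\cdot2\sigma\,(2\eta+2\sigma)^{N-1}}{(2\eta)^N}=\frac{N\sigma}{\eta}\Big(1+\frac\sigma\eta\Big)^{N-1}\le\frac{3N\sigma}{\eta}.\qquad\square$$

*Proof of Corollary 2.* We prove membership in PSPACE. Here "poly" denotes a polynomial in the input length. The subproblems can be solved in polynomial space by enumerating $\mathcal X$. The multipliers are rational, with a common denominator of polynomial length. It remains to bound their size.

Each $\lambda_k^\nu$ lies in the span $U$ of $\mathcal X-\mathcal X$. This space has a basis of differences of binary vectors. By Cramer's rule, for $\lambda\in U$ the range of $\lambda^\intercal x$ over $\mathcal X$ has length at least $2^{-\mathrm{poly}}\|\lambda\|$. Let $\bar x$ be the average of the at most $2^N$ points of $\mathcal X$. Then, for some $\varrho\ge2^{-\mathrm{poly}}$,

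$$\min_{x\in\mathcal X}\lambda^\intercal(x-\bar x)\le-\varrho\|\lambda\|,\qquad\lambda\in U.$$

Let $\bar F\le2^{\mathrm{poly}}$ bound the range of every $F_k$, and let $\alpha$ be the weight. Optimality in step 2 gives

$$\lambda_k^{\nu\intercal}(x_k^{\nu+1}-\bar x)\le-\varrho\|\lambda_k^\nu\|+\bar F+\alpha N/2.$$

Using $\Lambda^\nu\in\mathcal D$, we obtain

$$\|\Lambda^{\nu+1}\|_p^2-\|\Lambda^\nu\|_p^2\le-2\alpha\varrho\sum_kp_k\|\lambda_k^\nu\|+2\alpha\bar F+2\alpha^2N.$$

So the norm decreases whenever it exceeds some $2^{\mathrm{poly}}$, and one iteration changes it by at most $\alpha\sqrt N$. The pair $(\Lambda^\nu,\hat x^\nu)$ therefore takes at most $2^{\mathrm{poly}}$ values, and it determines the next iteration. Simulating the algorithm with a counter decides termination in polynomial space. □
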